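\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage,amsfonts,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bbstar}{\mathbf{b}^\star}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gE}{\gamma_{\mathrm E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Argmin}{Arg\,min}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
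\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the nonsymmetric metric resolvent: cycles, convergence\\ and the limit of over-relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how far the metric resolvent of a convex function can be over-relaxed when the metric is positive definite but not symmetric. For a symmetric metric, the Krasnosel'skii-Mann iteration converges for every relaxation parameter in $]0,2[$. We show that, in high enough dimension, an arbitrarily small skew part produces periodic orbits inside this range, even for smooth and strongly convex objectives. For metrics of sector angle at most $\theta$, the dimension-free relaxation threshold $\gamma^\star(\theta)$ is shown to satisfy
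\[
2-\gamma^\star(\theta)\sim \frac{16\,e^{\gE-1}}{\pi^2}\ \theta\, e^{-\pi^2/(8\theta)}\qquad\text{as }\theta\to0,
\]
where $\gE$ is Euler's constant. Below the threshold, for every convex function with a minimizer, the steps are square-summable and the objective values at the proximal points tend to the minimum. The iterates then converge if the minimizer is unique. We also give bounds for every angle, which coincide at $\gamma^\star(\pi/3)=3/2$.
\end{abstract}

\section{Introduction}

\subsection{Relaxation and nonsymmetric metric}
Let $\cA$ be a maximally monotone operator on a finite-dimensional Hilbert space $\cH$. Xue \cite{xue} studies the metric resolvent $\cT=(\cA+\cQ)^{-1}\cQ$ and its Krasnosel'skii-Mann iteration
\begin{equation}\label{km}
\bb^{k+1}:=\bb^k+\gamma(\cT\bb^k-\bb^k).
\end{equation}
A distinctive feature of that work is that the metric $\cQ$ may be nonsymmetric, as it is in the resolvent form of ADMM. The convergence theorem for \eqref{km}, however, assumes symmetry \cite[Theorem 4.3]{xue}. It covers the classical range $\gamma\in\ ]0,2[$ of \cite{eb}. Our question is how much of this range survives when $\cQ$ is positive definite and has a skew part.

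Linear examples give two extreme answers. If $\cA$ is linear, an eigenvalue $\lambda$ of $\cQ^{-1}\cA$ gives the eigenvalue $1-\gamma\lambda/(1+\lambda)$ of the iteration. On $\cH=\CC$, take $\cQ=e^{i\theta}$ and $\cA=-ia$ with $0<a<\sin\theta$. Then $\re\frac{\lambda}{1+\lambda}<0$, and \eqref{km} diverges for every $\gamma>0$. Thus nothing survives for general monotone operators. If $\cA$ is instead the gradient of a strongly convex quadratic, then $\re\lambda>0$, and the whole range survives, whatever the skew part.

We treat the intermediate case $\cA=\partial h$, with $h$ an arbitrary convex function. Here the range does shrink, but the loss is exponentially small in the reciprocal of the asymmetry.

\subsection{Contributions}
We measure asymmetry by the sector angle $\theta$ of $\cQ$ (Section \ref{sec_notation}), and put
\begin{equation}\label{Lambda}
\Lambda(\theta):=\frac{16\,e^{\gE-1}}{\pi^2}\ \theta\,e^{-\pi^2/(8\theta)},\qquad \frac{16\,e^{\gE-1}}{\pi^2}=1.062\ldots
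\end{equation}
Fix $\delta\in\ ]0,1[$ and let $\theta$ be small enough. Our main result, Theorem \ref{t_main}, has two parts.

The first is a family of counterexamples. For every $\gamma\in[2-(1-\delta)\Lambda(\theta),2[$, the iteration has an attracting periodic orbit when $h$ is the indicator of a suitable polytope. The same orbit occurs for a smooth and strongly convex $h$. The dimension of the examples is of order $e^{\pi^2/(8\theta)}$.

The second shows that these examples are asymptotically optimal, including the constant. For every $\gamma\in\ ]0,2-(1+\delta)\Lambda(\theta)]$ and every convex $h$ with a minimizer, the steps are square-summable, with a bound independent of $h$ and of the dimension.

In particular, no condition of the form ``the sector angle is at most $\theta$'' with $\theta>0$ can replace symmetry in \cite[Theorem 4.3]{xue}, even for subdifferentials.

\subsection{Related work}

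\paragraph{Relation with \cite{xue,hy,lp,bc,giselsson}} These works allow a nonsymmetric or nonlinear kernel. They obtain convergence for monotone operators by following the resolvent with a matrix correction or a half-space projection, which gives Fej\'er monotonicity in a symmetric metric. We keep the scalar relaxation \eqref{km}. By the first example above, monotonicity alone cannot give convergence in this setting.

\paragraph{Relation with \cite{zf,wb,mr,lrp}} Our convergence criterion, Proposition \ref{p_mult}, is an O'Shea--Zames--Falb multiplier test \cite{zf,wb}. Such tests were brought to optimization in \cite{lrp}. We include a proof, a variant of the homotopy argument of \cite{mr}, because our loop contains an integrator and a set-valued nonlinearity. What is new is the multiplier of Section \ref{sec_mult}.

\paragraph{Relation with \cite{zch,ks,gtd}} These are the closest works on the negative side. Zhang, Carrasco and Heath \cite{zch} give a closed-form phase limitation for multipliers at one frequency, and a linear program for several frequencies. Kharitenko and Scherer \cite{ks} turn dual solutions of such a program into periodic orbits in higher dimension. Goujaud, Taylor and Dieuleveut \cite{gtd} use cycles on roots of unity for the heavy-ball method. Lemma \ref{l_cycle} applies the same idea to \eqref{km}. For our problem, the single-frequency limitation \cite[Theorem 5]{zch} gives no obstruction when $\theta\le\pi/6$. We go beyond it by solving the multi-frequency problem asymptotically, from both sides, in a regime where the number of frequencies tends to infinity. We know of no earlier determination of this relaxation range.

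\subsection{Notations}\label{sec_notation}
We write $\Gamma(\cH)$ for the proper, lower semi-continuous, convex functions on $\cH$, and $\gE=0.577\ldots$ for Euler's constant. A \emph{metric} is a matrix $\cQ=\cS+\cK$ with $\cS$ symmetric positive definite and $\cK$ skew-symmetric. Its \emph{sector angle} is $\arctan\|\cS^{-1/2}\cK\cS^{-1/2}\|$, and $\|\bb\|_\cQ^2:=\langle\cQ\bb|\bb\rangle$. From now on $\cA=\partial h$ with $h\in\Gamma(\cH)$. Since $\partial h+\cQ$ is maximally and strongly monotone, $\cT$ is single-valued and everywhere defined.

\begin{definition}\label{def}
Let $\theta\in\ ]0,\pi/2[$ and $\gamma\in\ ]0,2[$.

(i) $\gamma$ is \emph{$\theta$--admissible} if there is a constant $C=C(\theta,\gamma)$ such that \eqref{km} satisfies
\begin{equation}\label{adm}
\sum_{k\ge0}\|\bb^{k+1}-\bb^k\|_\cQ^2\le C\,\|\bb^0-\bbstar\|_\cQ^2
\end{equation}
for every $\cH$, every metric of angle at most $\theta$, every $h\in\Gamma(\cH)$, every $\bbstar\in\Argmin h$ and every $\bb^0$.

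(ii) $\gamma$ is \emph{$\theta$--cyclic} if, for some $\cH$ and some metric of angle at most $\theta$, there is a non-constant periodic sequence with two properties. It is a locally attracting orbit of \eqref{km} for the indicator of some polytope. It is also an orbit of \eqref{km} for some strongly convex $C^\infty$ function with Lipschitz gradient.

(iii) The \emph{relaxation threshold} is
$\gamma^\star(\theta):=\sup\{\bar\gamma\le2:\text{ every }\gamma\in\ ]0,\bar\gamma[\text{ is $\theta$--admissible}\}$.
\end{definition}
A $\theta$--cyclic parameter is clearly not $\theta$--admissible.

\section{The Krasnosel'skii-Mann iteration with a nonsymmetric metric}

\subsection{Scheme}
After the change of variable $\bb\mapsto\cS^{1/2}\bb$, we may assume that
\[
\cQ=\cI+\cK,\qquad \|\cK\|\le\kappa:=\tan\theta .
\]
Then $\|\cdot\|_\cQ=\|\cdot\|$ and $\|\cQ\|\le\sec\theta$. With $\by^k:=\cT\bb^k$ and $\bd^k:=\bb^k-\by^k$, the scheme reads
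\begin{equation}\label{scheme}
\cQ\bd^k\in\partial h(\by^k),\qquad \bb^{k+1}=\bb^k-\gamma\bd^k .
\end{equation}
It follows that
\begin{equation}\label{ydiff}
\by^{k-1}-\by^k=\bd^k+(\gamma-1)\bd^{k-1}.
\end{equation}
For a frequency $\omega\in\ ]0,\pi[$, we shall always write
\[
t:=\tan\frac\omega2,\qquad \ell:=-\log t,\qquad \eps:=\frac{2-\gamma}{\gamma},\qquad \chi:=\arctan(\eps t),
\]
with $\chi=\pi/2$ at $\omega=\pi$. The transfer function associated with \eqref{ydiff} is
\begin{equation}\label{G}
G(\omega):=\frac{1+(\gamma-1)e^{-i\omega}}{1-e^{-i\omega}}=\frac\gamma2\Big(\eps-\frac it\Big),\qquad \arg G=\chi-\frac\pi2 .
\end{equation}
We also record the identity
\begin{equation}\label{tan}
\tan(\theta-\chi)=\kappa-\frac{(1+\kappa^2)\,\eps t}{1+\kappa\eps t}.
\end{equation}

\subsection{Convergence analysis}
We first list what admissibility gives.

\begin{lemma}[Consequences of admissibility]\label{l_cons}
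Let $\gamma$ be $\theta$--admissible, let $\cQ$ have angle at most $\theta$, and let $\bbstar\in\Argmin h$. Then the following hold.

(i) [Sequential error] $\min_{k\le n}\|\bb^{k+1}-\bb^k\|_\cQ\le\sqrt{C/(n+1)}\,\|\bb^0-\bbstar\|_\cQ$.

(ii) [Objective value] $h(\cT\bb^k)\to\min h$.

(iii) [Solution distance] If $\Argmin h$ is bounded, then $\dist(\bb^k,\Argmin h)\to0$.
\end{lemma}
\begin{proof}
(i) is immediate from \eqref{adm}.

(ii) Put $v_k:=h(\by^k)-\min h\ge0$. By convexity, $v_k-v_{k-1}\le\langle\cQ\bd^k|\by^k-\by^{k-1}\rangle$. The right side is absolutely summable by \eqref{adm} and \eqref{ydiff}, so $v_k$ converges. Moreover, \eqref{adm} gives $\|\by^k-\bbstar\|=\cO(\sqrt k)$ and $\liminf\sqrt k\|\bd^k\|=0$. Since $v_k\le\langle\cQ\bd^k|\by^k-\bbstar\rangle$, the limit is $0$.

(iii) The sublevel sets of $h$ are then compact. The claim follows from (ii), lower semi-continuity and $\bd^k\to\mathbf 0$.
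\end{proof}

A \emph{multiplier} is a function $M(\omega)=\sum_{j\in\Z\setminus\{0\}}m_j(1-e^{-ij\omega})$ with $m_j\ge0$ and $\sum|j|m_j<\infty$. Since $\re M\ge0$, we take $\arg M\in[-\pi/2,\pi/2]$.

\begin{proposition}[Multiplier criterion]\label{p_mult}
Suppose that a multiplier satisfies $\sum jm_j>0$ and
\begin{equation}\label{phase}
M(\omega)\ne0,\qquad \theta<\arg M(\omega)+\chi<\pi-\theta,\qquad\forall\omega\in\ ]0,\pi].
\end{equation}
Then $\gamma$ is $\theta$--admissible.
\end{proposition}
\begin{proof}
\emph{Step 1: a coercive form.} The series for $\Pi:=GM$ converges uniformly, because $|1-e^{-ij\omega}|\le|j||1-e^{-i\omega}|$, and $\Pi(0)=\gamma\sum jm_j$. By \eqref{G}, \eqref{phase} and conjugate symmetry, $\re\Pi>\kappa|\im\Pi|$ on $[-\pi,\pi]$. After truncation, we may assume that $m_j=0$ for $|j|>J$ and that $\re\Pi-\kappa|\im\Pi|\ge2c>0$. Then $\Pi=\sum_{|j|\le J}p_je^{-ij\omega}$ with real $p_j$. For $\bd\in\ell^2(\Z;\cH)$, put $(\cP\bd)^k:=\sum_jp_j\bd^{k-j}$. Parseval's identity gives
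\begin{equation}\label{coer}
\sum_k\langle\cQ\bd^k|(\cP\bd)^k\rangle\ge2c\sum_k\|\bd^k\|^2,
\end{equation}
and the same holds with $\cI$ in place of $\cQ$.

\emph{Step 2: a square-summable continuation.} Fix $n$. Choose $\phi_k$ with $\phi_k=0$ for $k\le n$, $\phi_k=\pi/2$ for large $k$, and $|\phi_{k+1}-\phi_k|\le\sigma$. Run \eqref{scheme} from $\bb^0$ with the metrics $\cQ_k:=\cos^2\phi_k\,\cQ+\sin^2\phi_k\,\cI$. This changes neither $\bd^0,\dots,\bd^n$ nor the relation \eqref{ydiff}. For large $k$ we have $\cQ_k=\cI$, and hence
\[
\|\bb^{k+1}-\bbstar\|^2\le\|\bb^k-\bbstar\|^2-\gamma(2-\gamma)\|\bd^k\|^2 .
\]
So the new orbit is bounded, $\sum\|\bd^k\|^2<\infty$, and $v_k:=h(\by^k)-\min h\le\langle\cQ_k\bd^k|\by^k-\bbstar\rangle$ tends to $0$.

Set $\bd^k=\mathbf0$ for $k<0$. Apply \eqref{coer} to $(\cos\phi_k\,\bd^k)$ with $\cQ$ and to $(\sin\phi_k\,\bd^k)$ with $\cI$, and add. The resulting left side differs from $\sum_k\langle\cQ_k\bd^k|(\cP\bd)^k\rangle$ by at most $\sigma J(1+\sec\theta)\sum_j|p_j|\sum_k\|\bd^k\|^2$. For small $\sigma$, therefore,
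\[
\sum_{k\ge0}\langle\cQ_k\bd^k|(\cP\bd)^k\rangle\ge c\sum_{k\ge0}\|\bd^k\|^2 .
\]

\emph{Step 3: convexity.} For $k\ge J$, \eqref{ydiff} gives $(\cP\bd)^k=\sum_jm_j(\by^{k-j}-\by^k)$. Hence $\langle\cQ_k\bd^k|(\cP\bd)^k\rangle\le\sum_jm_j(v_{k-j}-v_k)$. These bounds telescope, and we obtain
\[
c\sum_{k=0}^n\|\bd^k\|^2\le\sum_{k=0}^{J-1}\Big(\langle\cQ_k\bd^k|(\cP\bd)^k\rangle+v_k\sum_jm_j\Big).
\]
The right side involves only the first $2J$ steps. The inequality $\langle\cQ_k\bd^k|\by^k-\bbstar\rangle\ge0$ implies $\|\by^k-\bbstar\|\le\sec\theta\,\|\bb^k-\bbstar\|$. So the right side is at most $C\|\bb^0-\bbstar\|^2$, where $C$ depends only on $\theta$, $\gamma$ and $M$. Let $n\to\infty$.
\end{proof}

\subsection{Periodic orbits}
For $N\ge3$ and $1\le q<N/2$, put $\omega_q:=2\pi q/N$. We write $t_q,\ell_q,\chi_q$ for the values of $t,\ell,\chi$ at $\omega_q$.

\begin{lemma}[Cycle criterion]\label{l_cycle}
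Suppose that real numbers $X_q\ge0$ and $Y_q\le X_q\tan(\theta-\chi_q)$ satisfy
\[
D(j):=\sum_{1\le q<N/2}\big[X_q\sin j\omega_q+Y_q(1-\cos j\omega_q)\big]>0,\qquad j=1,\dots,N-1.
\]
Then $\gamma$ is $\theta$--cyclic, with period $N$ and $\dim\cH\le N-1$.
\end{lemma}
\begin{proof}
Increasing $Y_q$ does not decrease $D$. We may thus assume that $X_q+iY_q=r_qe^{i(\theta-\chi_q)}$ with $r_q\ge0$. Let $\cH$ have one complex coordinate for each $q$, with the real inner product, and let $\cQ$ be multiplication by $1+i\kappa$. Define
\[
\bd^k_q:=\Big(\frac{r_q\cos\theta}{|G(\omega_q)|}\Big)^{1/2}e^{ik\omega_q},\qquad \by^k_q:=-G(\omega_q)\bd^k_q,\qquad \bb^k:=\by^k+\bd^k .
\]
Then $\bb^{k+1}=\bb^k-\gamma\bd^k$. By \eqref{G}, $\langle\cQ\bd^k|\by^{k+j}\rangle=\sum_qr_q\sin(\theta-\chi_q-j\omega_q)$. Consequently,
\begin{equation}\label{normal}
\langle\cQ\bd^k|\by^k-\by^{k+j}\rangle=D(j)>0,\qquad j=1,\dots,N-1.
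\end{equation}
So $\cQ\bd^k$ lies in the interior of the normal cone at $\by^k$ to the polytope with vertices $\by^0,\dots,\by^{N-1}$. If $h$ is its indicator, then $\cT\bb=\by^k$ for all $\bb$ near $\bb^k$. Thus $(\bb^k)$ is an orbit of period $N$, and nearby orbits approach it with ratio $|1-\gamma|<1$.

Next consider $f(\by):=\max_k\{\langle\cQ\bd^k|\by-\by^k\rangle+\frac\mu2\|\by-\by^k\|^2\}$. This is $\frac\mu2\|\by\|^2$ plus a finite polyhedral convex function. By \eqref{normal}, for small $\mu>0$ only the $k$-th piece is active near $\by^k$. Let $h$ be the convolution of $f$ with an even mollifier of small support. It is $C^\infty$ and strongly convex, its gradient is Lipschitz, and $\nabla h(\by^k)=\cQ\bd^k$. Hence \eqref{scheme} holds.
\end{proof}

The simplest choices in the two criteria give bounds for every angle.

\begin{proposition}[Arbitrary angle]\label{p_all}
Let $\theta\in\ ]0,\pi/2[$ and $\gamma\in\ ]0,2[$. Then the following hold.

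(i) If $\gamma<1+\cos\theta$, then $\gamma$ is $\theta$--admissible.

(ii) If $\gamma>1+\min\{\cot\theta,\ 2/(1+\sqrt3\tan\theta)\}$, then $\gamma$ is $\theta$--cyclic, with $\dim\cH=2$.

(iii) $\gamma^\star(\pi/3)=3/2$, and $\gamma^\star(\theta)-1\sim\cos\theta$ as $\theta\to\pi/2$.
\end{proposition}
\begin{proof}
(i) For $\gamma\le1$, take $m_j=(1-\gamma)^{j-1}$ for $j\ge1$ and $m_j=0$ otherwise. Then $GM=1/\gamma$. For $\gamma>1$, take $M=1-e^{-i\omega}$. Then $|\arg(GM)|\le\arcsin(\gamma-1)<\pi/2-\theta$. In both cases \eqref{phase} holds.

(ii) For $N=3$ and $N=4$ there is a single frequency. Lemma \ref{l_cycle} applies when $\theta-\arctan(\sqrt3\,\eps)>\pi/6$ and when $\theta-\arctan\eps>\pi/4$, respectively. Now use $\gamma-1=(1-\eps)/(1+\eps)$.

(iii) follows from (i) and (ii).
\end{proof}

Part (ii) is void for $\theta\le\pi/6$, and part (i) turns out to be far from sharp for small $\theta$. The next two sections treat small angles. In both of them, $\delta\in\ ]0,1/4[$ is fixed, $\theta$ is small enough in terms of $\delta$, and limits are taken as $\theta\to0$. The positive constants $c,C$ may change from line to line and depend at most on $\delta$. We put
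\[
c_0:=\frac\pi4e^{1-\gE}=1.198\ldots,\qquad\text{so that}\qquad \frac{\Lambda(\theta)}2=\frac{2\theta}{\pi c_0}\,e^{-\pi^2/(8\theta)} .
\]

\section{Long cycles for a small angle}\label{sec_cycle}

\subsection{A slowly varying spectrum}
In this section, define $\eta$ and $L$ by
\[
\tanh\frac{\pi\eta}2=\kappa,\qquad \eta L=\frac\pi4,
\]
and let $N=2n+1$ be an odd integer nearest to $c_0e^L$. Then $\eta=2\theta/\pi+\cO(\theta^3)$ and $L=\pi^2/(8\theta)+\cO(\theta)$, so that
\begin{equation}\label{scale1}
\eta/N\sim\Lambda(\theta)/2 .
\end{equation}
For $1\le q\le n$, put
\[
\nu_q:=\frac{2\pi}{N\sin\omega_q},\qquad Z_q:=\sin\eta(L-\ell_q).
\]
Since $|\ell_q|<\log(2N/\pi)<L$, we have $0<Z_q<1$. Moreover, $Z_q\ge1/\sqrt2$ when $\omega_q\ge\pi/2$. Our cycle will be a perturbation of the choice $X_q=\nu_qZ_q$, $Y_q=\kappa X_q$. The next lemma evaluates $D$ at even $j$ for this choice.

\begin{lemma}[Even lags]\label{l_even}
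There is a function $E\in C^2[0,1]$ such that, for even $j\in\ ]0,N[$,
\begin{equation}\label{D0}
\sum_{q=1}^n\nu_qZ_q\big[\sin j\omega_q+\kappa(1-\cos j\omega_q)\big]=E(j/N).
\end{equation}
It satisfies $E(0)=0$, $|E''|\le C\eta$ and $E(1)=(1+o(1))\pi\eta$.
\end{lemma}
\begin{proof}
\emph{Step 1: residues.} The function $\ell(w):=\log\frac{1+w}{1-w}-\frac{i\pi}2$ maps the upper half-plane onto the strip $|\im\ell|<\pi/2$, and $\ell(w_q)=\ell_q$ at $w_q:=e^{i\omega_q}$. Put
\[
F(w):=\cos\eta(L-\ell(w)),\qquad H(w):=\frac{w^j-1}{w^N-1}.
\]
The function $F$ is bounded and analytic in the upper half-plane. It extends continuously to $\R\setminus\{\pm1\}$. Since $N$ is odd, $H$ has no real pole, and $H'(w)=\cO(|w|^{-2})$ at infinity. The residue of $FH'$ at $w_q$ is minus that of $F'H$. Using $\ell'(w)=2/(1-w^2)$, we get
\[
\int_\R F(s)H'(s)\,ds=-2\pi i\sum_q\frac{2\eta Z_q}{1-w_q^2}\cdot\frac{w_q(w_q^j-1)}N=\eta\sum_q\nu_qZ_q(w_q^j-1).
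\]
So the left side of \eqref{D0} equals $\eta^{-1}\int_\R\im[(1-i\kappa)F(s)]\,H'(s)\,ds$.

Write $u:=\log|\frac{1+s}{1-s}|$, which is odd in $s$, and $p:=\pi\eta/2$. We have $\ell(s)=u-i\pi/2$ for $|s|<1$, and $\ell(s)=u+i\pi/2$ for $|s|>1$. From $\kappa=\tanh p$ and $\eta L=\pi/4$, we find
\[
\im[(1-i\kappa)F(s)]=-\sqrt2\,\sinh p\cdot\begin{cases}\cos\eta u,&|s|<1,\\ \sin\eta u,&|s|>1.\end{cases}
\]
Let $x:=j/N$ and $R_x(v):=(1-e^{-xv})/\sinh v$. Since $j$ is even and $N$ is odd,
\begin{align*}
H(s)-H(-s)&=R_x(v)&&\text{at }s=e^{-v/N},\\
H(s)+H(-s)&=R_1(v)-R_{1-x}(v)&&\text{at }s=e^{v/N}.
\end{align*}
In both cases $u=\log\coth(v/2N)$. Folding the integral onto $s>0$ gives \eqref{D0} with
\begin{equation}\label{E}
E(x):=\frac{\sqrt2\sinh p}{\eta}\int_0^\infty\Big[\cos(\eta u)\,R_x'(v)-\sin(\eta u)\,(R_1-R_{1-x})'(v)\Big]dv .
\end{equation}

\emph{Step 2: estimates.} Clearly $E(0)=0$. Both $R_x'$ and $(R_1-R_{1-x})'$ have integral $-x$. We may therefore subtract $1/\sqrt2=\cos\eta L=\sin\eta L$ from both $\cos\eta u$ and $\sin\eta u$ in \eqref{E}. The two differences are at most $\eta|u-L|$ in modulus. Since $1\le z\coth z\le1+z$ for $z>0$,
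\[
|u-L|\le C(1+v+|\log v|),\qquad\text{and}\qquad u-L\to\log(2c_0/v)\ \text{ for fixed }v.
\]
The $v$-derivative of $\partial_x^2R_x=-v^2e^{-xv}/\sinh v$ is bounded by $Ce^{-v/2}$, uniformly in $x\in[0,1]$. Hence $|E''|\le C\eta$.

Finally, $R_1(v)=1-\tanh(v/2)$, so that
\[
E(1)=\frac{2\sinh p}\eta\int_0^\infty\sin\big(\eta(u-L)\big)\,\tfrac12\sech^2(v/2)\,dv .
\]
We use dominated convergence and the classical integral $\int_0^\infty\log z\,\sech^2z\,dz=\log(\pi/4)-\gE$ \cite[\S4.371]{gr}. They give $E(1)/(\pi\eta)\to\log c_0-\log(\pi/4)+\gE=1$.
\end{proof}

\subsection{Construction of the cycle}

\begin{proposition}[Long cycles]\label{p_cycle}
If $0<\eps\le\eps_0:=(1-\delta)\eta/N$, then $\gamma$ is $\theta$--cyclic, with period $N$.
\end{proposition}
\begin{proof}
By Lemma \ref{l_even}, there is a constant $A$, independent of $\theta$, such that
\begin{equation}\label{chord}
|E(x)-xE(1)|\le A\eta\sin\pi x,\qquad x\in[0,1].
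\end{equation}
Define
\[
X_q:=\nu_qZ_q\ \ (q<n),\qquad X_n:=\nu_nZ_n-A\eta,\qquad Y_q:=\kappa X_q-(1+\kappa^2)\,\eps_0\nu_qt_q .
\]
Since $\nu_nZ_n\ge\sqrt2$, we have $0\le X_q\le\nu_q$ for all $q$. By \eqref{tan}, $Y_q\le X_q\tan(\theta-\chi_q)$. In view of Lemma \ref{l_cycle}, it remains to show that $D(j)>0$ and $D(N-j)>0$ for every even $j\in\ ]0,N[$. Put $x=j/N$.

\emph{Even lags.} We have $\sin j\omega_n=-\sin\pi x$ and $\cos j\omega_n=\cos\pi x$. The quotient $(1-w^j)/(1+w)$ is a polynomial with $j$ coefficients, each equal to $\pm1$. Parseval's identity on the $N$-th roots of unity thus gives
\[
\sum_{q=1}^n\nu_qt_q(1-\cos j\omega_q)=\frac\pi N\sum_{w^N=1}\Big|\frac{1-w^j}{1+w}\Big|^2=\pi j .
\]
Therefore
\[
D(j)=E(x)+A\eta\sin\pi x-A\kappa\eta(1-\cos\pi x)-(1+\kappa^2)(1-\delta)\pi\eta x .
\]
By \eqref{chord} and Lemma \ref{l_even}, uniformly in $j$,
\begin{equation}\label{Deven}
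0<(\delta-o(1))\,\pi\eta x\le D(j)\le C\eta x .
\end{equation}

\emph{Odd lags.} The same identities give
\[
D(j)+D(N-j)=2\sum_qY_q(1-\cos j\omega_q)\ge2\kappa\sum_q\nu_qZ_q(1-\cos j\omega_q)-C\eta x .
\]
The frequencies $\omega_q\ge\pi/2$ are $\pi-k\pi/N$ with $k$ odd and $k\le N/2$. For them, $\nu_qZ_q\ge1/k$. Using \eqref{Deven} and $\kappa\ge\eta$, we obtain
\[
D(N-j)\ge\eta\big(\Sigma(x)-Cx\big),\qquad\Sigma(x):=\sum_{k\text{ odd},\ k\le N/2}\frac{1-\cos\pi kx}k .
\]
It suffices to show that $\Sigma(x)/x\to\infty$ uniformly on $[2/N,1]$.

If the sum has $r$ terms, then $\Sigma'(x)=\pi\sin^2(r\pi x)/\sin\pi x\ge0$. The terms with $k\ge N/4$ give $\Sigma(2/N)\ge c$. Hence, for any fixed $x_0\in\ ]0,1[$,
\[
\Sigma(x)/x\ge\min\{c/x_0,\ \Sigma(x_0)\}\qquad\text{on }[2/N,1].
\]
The series $\sum_{k\text{ odd}}\cos(\pi kx_0)/k$ converges, so $\Sigma(x_0)\to\infty$ as $N\to\infty$. Since $x_0$ is arbitrary, the claim follows.
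\end{proof}

\section{A matching multiplier}\label{sec_mult}
In this section the parameters are chosen slightly differently:
\[
L:=\frac{\pi^2}{8\kappa}-\delta,\qquad\eta:=\frac\pi{4L},\qquad\rho:=\tanh\frac L2,\qquad N:=\lfloor(1-\delta)c_0e^L\rfloor .
\]
Thus
\begin{equation}\label{scale2}
\frac{2\kappa}\pi=\frac\eta{1+4\delta\eta/\pi},\qquad\frac\eta N\sim\frac{e^\delta}{1-\delta}\cdot\frac{\Lambda(\theta)}2 .
\end{equation}
For $j\ge1$, put
\[
I_j(\omega):=1-\cos j\omega+i\sin j(\pi-\omega).
\]
This is $1-e^{-ij\omega}$ for odd $j$ and $1-e^{ij\omega}$ for even $j$. So a combination of the $I_j$ with non-negative, exponentially decaying coefficients is a multiplier.

\subsection{The main term}
For $u\in\R$ and $s=\tanh(u/2)$, summing a geometric series gives
\[
B_u(\omega):=(1-s^2)\sum_{j\ge1}s^{j-1}(1-e^{-ij\omega})=\frac{2ie^ut}{1+ie^ut}=1+\tanh(u-\ell)+i\sech(u-\ell).
\]
Define
\[
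M_0:=\frac\eta{\sqrt2}\int_{-L}^L\big[\cos(\eta u)B_u+\sin(\eta u)\overline{B_u}\,\big]du .
\]
By parity in $u$, and since $ds=\frac12(1-s^2)du$, we have $M_0=\sum_{j\ge1}a_jI_j$ with
\begin{equation}\label{aj}
a_j=2\sqrt2\,\eta\int_0^\rho\cos(\eta u)s^{j-1}ds\quad(j\text{ odd}),\qquad
a_j=2\sqrt2\,\eta\int_0^\rho\sin(\eta u)s^{j-1}ds\quad(j\text{ even}).
\end{equation}
Let $\Phi(u):=\sin\eta(L-u)$ on $[-L,L]$, extended by $1$ to the left and by $0$ to the right. Let
\[
U:=(\Phi*\sech^2)(\ell),\qquad W:=(\Phi*\sech)(\ell).
\]

\begin{lemma}[Properties of $M_0$]\label{l_main}
For $\omega\in\ ]0,\pi[$, the following hold.

(i) $\re M_0=U$ and $\im M_0=\eta W-2\eta\arctan(te^{-L})$.

(ii) $U\ge2\Phi(\ell)-C\eta$, and $\max\{\frac\pi2\Phi(\ell),\ \omega/\sqrt2\}\le W\le\pi$.

(iii) $\eta W-\kappa U\ge\delta\eta^2W$.
\end{lemma}
\begin{proof}
(i) On $]-L,L[$ we have $\frac\eta{\sqrt2}(\cos\eta u+\sin\eta u)=-\Phi'(u)$ and $\frac1{\sqrt2}(\cos\eta u-\sin\eta u)=\Phi(u)$. Integration by parts gives the real part. For the imaginary part, use $\int_{-\infty}^{-L}\sech(u-\ell)du=2\arctan(te^{-L})$.

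(ii) The first bound holds because $\Phi$ is $\eta$-Lipschitz. Since $\Phi$ is non-increasing with values in $[0,1]$, restricting the integral for $W$ to $u\le\ell$ or to $u\le0$ gives its two lower bounds. The upper bound is $\int\sech=\pi$.

(iii) The even function $f:=\frac1\pi\sech-\frac12\sech^2$ has zero integral on $[0,\infty[$. It changes sign there once, from negative to positive, so $\int_u^\infty f\ge0$ for $u\ge0$. Put $\psi(u):=\int_{|u|}^\infty(v-|u|)f(v)dv$. Then
\[
\psi\in C^2(\R),\qquad\psi''=f,\qquad0\le\psi(u)\le\tfrac2\pi e^{-|u|}\le\tfrac2\pi\sech u .
\]
The derivative $\Phi'$ is continuous at $-L$ and jumps upwards at $L$. Hence $\Phi''\ge-\eta^2\Phi$ as measures, and
\[
\frac W\pi-\frac U2=(\psi*\Phi'')(\ell)\ge-\frac2\pi\eta^2W .
\]
By \eqref{scale2} and $4/\pi>1$, we conclude that
$\kappa U\le\eta\frac{1+2\eta^2}{1+4\delta\eta/\pi}W\le\eta(1-\delta\eta)W$.
\end{proof}

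\subsection{The correction term}
To reach the exact constant, we reshape the coefficients of $M_0$ at lags of order $N$. The tool is a one-sided trigonometric inequality in the spirit of \cite{vaaler}. The device of treating exponentials first and then integrating over the decay rate is borrowed from \cite{cv}.

\begin{lemma}[A one-sided inequality]\label{l_trig}
Let
\[
\lambda_j:=\frac1N\Big(\frac{\pi(1-j/N)}{\sin(\pi j/N)}-1\Big)\quad(1\le j<N),\qquad\lambda_j:=0\quad(j\ge N).
\]
Then $\lambda_j\ge0$, and $\sum_j\lambda_j\sin j(\pi-\omega)\ge\omega/2-t/N$ for $\omega\in\ ]0,\pi[$.
\end{lemma}
\begin{proof}
The standard integral $\int_0^\infty\frac{\cosh av}{1+\cosh v}dv=\frac{\pi a}{\sin\pi a}$, $|a|<1$, shows that
\[
\lambda_j=\int_0^\infty\frac{\cosh v(N-j)-1}{1+\cosh vN}\,dv\ge0,\qquad1\le j<N.
\]
Put $\xi:=\pi-\omega$ and $P_v:=\frac{\sin\xi}{2(\cosh v-\cos\xi)}$. For $v>0$, $P_v=\sum_{j\ge1}e^{-vj}\sin j\xi$. We have $P_v\le P_0=t/2$ and $\int_0^\infty P_v\,dv=\omega/2$. Summing finite geometric series gives, for $v\ge0$,
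\[
\sum_{j=1}^{N-1}\cosh v(N-j)\sin j\xi+\tfrac12\sin N\xi=P_v\,(\cosh vN-\cos N\xi).
\]
Subtracting the case $v=0$, we get
\[
\sum_{j=1}^{N-1}\frac{\cosh v(N-j)-1}{1+\cosh vN}\sin j\xi
=P_v-\frac{P_v(1+\cos N\xi)+P_0(1-\cos N\xi)}{1+\cosh vN}
\ge P_v-\frac t{1+\cosh vN}.
\]
Now integrate over $v>0$.
\end{proof}

Define
\[
e_j:=\lambda_j-\rho^j/j,\qquad\Delta:=\sum_{j\ge1}e_jI_j .
\]

\begin{lemma}[Properties of $\Delta$]\label{l_corr}
There is a constant $C_1$, independent of $\theta$, such that the following hold for $\omega\in\ ]0,\pi[$.

(i) $|e_j|\le C/N$ for all $j$, and $|\Delta|\le C$.

(ii) $\im\Delta\ge\arctan(te^{-L})-t/N$.

(iii) $\re\Delta\le C_1\big(\sech(L-\ell)+W/N\big)$.

(iv) $a_j+2(1-\delta)\eta\,e_j\ge0$ for all $j\ge1$.
\end{lemma}
\begin{proof}
(i) We have $e_j=g(j/N)/N$, where
\[
g(x):=\Big(\frac{\pi(1-x)}{\sin\pi x}-1\Big)\mathbf 1_{x<1}-\frac{e^{-\beta x}}x,\qquad\beta:=-N\log\rho\to2(1-\delta)c_0 .
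\]
The poles at $x=0$ cancel, and the bracket vanishes at $x=1$. So $g$ is Lipschitz, with $|g|+|g'|\le Ce^{-\beta x}$ almost everywhere. This gives
\begin{equation}\label{ej}
|e_j|\le\frac CN,\qquad\sum|e_j|\le C,\qquad\sum j|e_j|\le CN,\qquad\sum|e_{j+1}-e_j|\le\frac CN .
\end{equation}

(ii) Since $(1-\rho)/(1+\rho)=e^{-L}$, we have
\[
\sum_j\frac{\rho^j}j\sin j(\pi-\omega)=-\arg(1+\rho e^{-i\omega})=\frac\omega2-\arctan(te^{-L}).
\]
Subtract this from the inequality of Lemma \ref{l_trig}.

(iii) Pairing $j$ with $N-j$ gives $\sum\lambda_j=\frac1{2N}\sum_{j<N}\frac\pi{\sin(\pi j/N)}-1+\frac1N$. The function $\frac\pi{\sin\pi x}-\frac1x-\frac1{1-x}$ is continuous on $[0,1]$, with integral $2\log(2/\pi)$. Hence $\sum\lambda_j=\log(2N/\pi)+\gE-1+o(1)$. Also $\sum\rho^j/j=L-\log2+o(1)$. Therefore
\[
\sum_je_j=\log\frac N{c_0e^L}+o(1)=\log(1-\delta)+o(1)<0 .
\]
It follows that $\re\Delta\le-\sum e_j\cos j\omega\le C/(N\omega)$, by \eqref{ej} and summation by parts. On the other hand, $\re\Delta\le\omega\sum j|e_j|\le CN\omega$.

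For $\omega\le\pi/2$, the number $e^{L-\ell}=e^Lt$ is comparable to $N\omega$. So the smaller of the two bounds is at most $C\sech(L-\ell)$. For $\omega\ge\pi/2$ we have $W\ge1$, and the first bound is at most $CW/N$.

(iv) We use \eqref{aj}, where $0\le u\le L$. For odd $j$, $\sqrt2\cos\eta u\ge1$ gives $a_j\ge2\eta\rho^j/j$. This suffices, since $\lambda_j\ge0$.

For even $j$, concavity gives $\sqrt2\sin\eta u\ge u/L$. If $j\le N^{1-\delta/4}$, then $u\ge2s$ yields
\[
a_j\ge\frac{4\eta\rho^{j+1}}{L(j+1)}\ge c\,\eta^2N^{-1+\delta/4}.
\]
This exceeds $2\eta|e_j|$ by (i), because $\eta N^{\delta/4}\to\infty$.

If $j>N^{1-\delta/4}$, we restrict the integral to $u\ge(1-\delta/2)L$, that is, to $s\ge\rho_1:=\tanh((1-\delta/2)L/2)$. Since $1-\rho_1/\rho\ge cN^{-1+\delta/2}$, we have $(\rho_1/\rho)^j\le\exp(-cN^{\delta/4})\le\delta/2$. So $a_j\ge2\eta(1-\delta/2)^2\rho^j/j\ge2(1-\delta)\eta\rho^j/j$, which again suffices.
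\end{proof}

\subsection{Convergence analysis}

\begin{proposition}[Admissible range]\label{p_adm}
If $\displaystyle\eps\ge\eps_1:=\frac{(1+\kappa)(1+\delta)}{1-\delta}\cdot\frac\eta N$, then $\gamma$ is $\theta$--admissible.
\end{proposition}
\begin{proof}
By Proposition \ref{p_all}--(i), we may assume that $\gamma\ge1$, i.e., $\eps\le1$. By Lemma \ref{l_corr}--(iv),
\[
M:=M_0+2(1-\delta)\eta\,\Delta+8C_1\eta^2B_L
\]
is a multiplier. We verify the hypotheses of Proposition \ref{p_mult}.

\emph{Step 1: the basic inequality.} Put $z:=L-\ell$. We combine Lemmas \ref{l_main} and \ref{l_corr} with $\kappa\le2\eta$ and $\arctan(te^{-L})\le2t/N$. This gives
\[
\im M-\kappa\re M\ge\Big(\delta-\frac{4C_1}N\Big)\eta^2W-2(1+\delta)\frac{\eta t}N+4C_1\eta^2\big[\sech z-2\kappa(1+\tanh z)\big].
\]
The last bracket equals $(1-2\kappa e^z)\sech z$, so it is non-negative unless $z>\log\frac1{2\kappa}$. In that case it is at least $-8\eta$, while $W\ge\frac\pi2\Phi(\ell)\ge\eta\log\frac1{2\kappa}$. So the bracket is always at least $-8W/\log\frac1{2\kappa}$. For small $\theta$, we obtain
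\begin{equation}\label{basic}
\im M-\kappa\re M\ge\frac\delta2\eta^2W-2(1+\delta)\frac{\eta t}N,\qquad\omega\in\ ]0,\pi[.
\end{equation}
The same lemmas give
\begin{equation}\label{rough}
\re M\ge2\Phi(\ell)-C\eta,\qquad|\im M|\le C\eta .
\end{equation}
In particular, $\re M\ge1$ and $|\arg M|\le C\eta$ on $[\pi/2,\pi]$, the endpoint $\pi$ being covered by continuity.

\emph{Step 2: the lower inequality in \eqref{phase}.} The following three cases cover $]0,\pi]$, and in each of them $M\ne0$.

(a) $t\le e^{(1-\delta)L}$. Since $t\le\omega(1+t)$, we have $t/N\le C\omega e^{-\delta L}$, and $e^{-\delta L}=o(\eta)$. With $W\ge\omega/\sqrt2$, \eqref{basic} gives $\im M-\kappa\re M\ge\delta\eta^2\omega/4$. Hence $\arg M>\theta$. This also shows that $\sum jm_j=\lim_{\omega\to0}\im M/\omega>0$.

(b) $e^{(1-\delta)L}<t\le1/\eps$. Here $\Phi(\ell)\ge\cos(\pi\delta/4)\ge1-\delta/2$, so $\re M\ge2(1-\delta)$ by \eqref{rough}. By \eqref{basic} and \eqref{tan},
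\[
\tan\arg M>\kappa-\frac{1+\delta}{1-\delta}\cdot\frac{\eta t}N\ge\kappa-\frac{\eps t}{1+\kappa}\ge\tan(\theta-\chi).
\]

(c) $t>1/\eps$, or $\omega=\pi$. Then $\omega\ge\pi/2$ and $\chi\ge\pi/4$. So $\arg M+\chi\ge\pi/4-C\eta>\theta$.

\emph{Step 3: the upper inequality in \eqref{phase}.} Since $\eps\le1$, we have $\chi\le\omega/2$. Thus $\arg M+\chi\le3\pi/4$ for $\omega\le\pi/2$, and $\arg M+\chi\le\pi/2+C\eta$ for $\omega\ge\pi/2$. Both bounds are less than $\pi-\theta$.

None of the smallness conditions on $\theta$ used above depends on $\eps$.
\end{proof}

\section{The relaxation threshold}
The two constructions meet at the scale $\Lambda(\theta)$ of \eqref{Lambda}.

\begin{theorem}[Asymptotically sharp relaxation range]\label{t_main}
For every $\delta\in\ ]0,1[$ there is $\theta_\delta>0$ such that the following hold for all $\theta\in\ ]0,\theta_\delta[$.

(i) [Cycles] Every $\gamma\in[2-(1-\delta)\Lambda(\theta),\,2[$ is $\theta$--cyclic. The period and the dimension can be taken to be $(c_0+o(1))\,e^{\pi^2/(8\theta)}$.

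(ii) [Convergence] Every $\gamma\in\ ]0,\,2-(1+\delta)\Lambda(\theta)]$ is $\theta$--admissible. In particular, the conclusions of Lemma \ref{l_cons} hold.
\end{theorem}
\begin{proof}
The quantity $2-\gamma=2\eps/(1+\eps)$ increases with $\eps$, and is asymptotic to $2\eps$ as $\eps\to0$. Apply Propositions \ref{p_cycle} and \ref{p_adm} with a parameter $\delta'$ in place of $\delta$. By \eqref{scale1} and \eqref{scale2},
\[
\frac{2\eps_0}{\Lambda(\theta)}\to1-\delta',\qquad\frac{2\eps_1}{\Lambda(\theta)}\to\frac{(1+\delta')e^{\delta'}}{(1-\delta')^2}.
\]
It remains to choose $\delta'$ so small that both limits lie in $]1-\delta,1+\delta[$.
\end{proof}

\begin{corollary}
We have $\gamma^\star(\theta)<2$ for every $\theta\in\ ]0,\pi/2[$, and $2-\gamma^\star(\theta)\sim\Lambda(\theta)$ as $\theta\to0$.
\end{corollary}
\begin{proof}
The second claim follows from Theorem \ref{t_main}. It implies the first, because $\gamma^\star$ is non-increasing by Definition \ref{def}.
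\end{proof}

\begin{remark}
The asymptotic formula does not depend on the particular notion of convergence in Definition \ref{def}. Suppose that we only require $\bb^k\to\bbstar$ for all smooth and strongly convex $h$, in every dimension and with no uniform constant. This holds in the range (ii), by Lemma \ref{l_cons}--(iii), and fails in the range (i).
\end{remark}

\section{Conclusions}
We have measured how far the relaxation range $]0,2[$ of \cite{xue} extends to nonsymmetric metrics in convex minimization. Over all dimensions, the range shrinks for every positive sector angle. As the angle tends to zero, the lost part has length $(1+o(1))\Lambda(\theta)$, and explicit periodic orbits account for it.

Three questions remain open. First, we have determined $\gamma^\star(\theta)$ exactly only at $\theta=\pi/3$, and asymptotically at the two ends of the range of angles. Second, our small-angle examples have exponentially large dimension. The threshold in a fixed dimension may be larger, since the multiplier test is not always necessary for stability \cite{kh}. Third, below the threshold we prove convergence of the iterates to a single point only when the minimizer is unique.

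\end{document}
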